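# Bounded Memory Forces Nearly Linear Regret in Contextual Linear Bandits with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual linear bandits with a reward gap when the learner carries a bounded number of bits between rounds but is told the round number for free. With i.i.d. contexts, such a learner can have polylogarithmic regret. We prove that with adversarial contexts it learns almost nothing. There is a pair of instances with two arms, two contexts and gap $1/6$ on which every learner with a fixed number of states suffers regret $T^{1-o(1)}$, for some context sequence chosen before play. The $o(1)$ cannot be removed. We also prove that $\Theta(\log\log T)$ bits are necessary and sufficient for logarithmic regret with adversarial contexts.

**Keywords:** Contextual Linear Bandits, Finite Memory, Inhomogeneous Markov Chains

## 1 Introduction

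In a contextual linear bandit, a learner observes a context $x\in\mathbb R^d$, plays one of $K$ arms, and receives a reward with mean $x^\dagger\theta_a$. Bento, Ioannidis, Muthukrishnan and Yan [3] obtain $O(\log T)$ regret when the contexts are i.i.d. and the arms are separated by a gap. Their algorithm schedules exploration from the round number and stores $O(Kd^2)$ real numbers, however large $T$ is.

They also observe a weakness. With the two contexts $(1,1)$ and $(1,0)$, frequent occurrences of the second can make their estimator forget the first. They attribute this to the way it averages past contexts.

We ask whether forgetting is forced on *every* learner whose memory does not grow with $T$. We count memory in bits, since one real number can encode a whole history. We leave the round number free, because a finite automaton without a clock fails even when there is only one context [8].

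**Example 1.** *(Two Job Types)* A scheduler assigns jobs to two processors. It knows which processor is better for routine jobs and must learn which is better for special jobs. If special jobs arrive at a steady rate, the calendar tells it roughly how many it has seen. If they arrive irregularly, it must either count them in its own memory or find another use for the calendar. $\square$

Our contributions are the following.

- With any fixed number of states, the worst-case regret on the two contexts of [3] is $T^{1-o(1)}$. The learner may be randomized and may use a different rule in every round.
- Polylogarithmic regret requires $\Omega(\log\log T)$ bits.
- Three upper bounds, built from mostly standard tools, show that these results are sharp and that the adversary is essential to them.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 states the results. Section 5 proves two structural lemmas, Sections 6–8 prove the theorems, and Section 9 concludes.

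## 2 Related Work

Hellman and Cover [11, 8] showed that *time-invariant* finite automata have error bounded away from zero, both in hypothesis testing and in two-armed bandits. A clock removes this obstacle when samples arrive in every round: a few states then give vanishing error and sublinear regret [6, 7, 13]. The survey [4] gives this power of the clock as a reason to study only time-invariant machines. Managoli and Prabhakaran [16] let an adversary choose the sample distributions, again for time-invariant machines.

Liau *et al.* [14] obtain logarithmic regret for stochastic bandits with a constant number of words. Huang *et al.* [12] and Lyu and Huang [15] count bits and study the tradeoff between memory and batches. For streams, Ajtai *et al.* [2] show that a timer does not help *deterministic* approximate counting. We know of no earlier result that rules out logarithmic regret on a fixed pair of instances for randomized, fully adaptive automata with a clock.

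With real-valued memory, adversarial contexts and a gap can be handled by regressing only on uncertain contexts [10, 18]. Theorem 3(b) adds rounding to this method, and Theorem 3(c) combines it with Cover's run tests [7].

Our induction on the rank of a product is inspired by Simon's factorization forests [17] and Blackwell's decomposition of inhomogeneous chains [5]. Eliminating a fastest state, as we do in Lemma 3, is familiar from metastability theory [9]. The cut argument in Section 7 is that of [11].

## 3 Model

*Contexts.* Contexts satisfy $\|x_t\|_2\le1$. Our lower bounds use sequences that are fixed before play, with knowledge of the learner's program. Theorem 3(b) also allows $x_t$ to depend on the past.

*Arms and Payoff.* Playing $a_t$ yields $x_t^\dagger\theta_{a_t}+\xi_t$, where $\|\theta_a\|_2\le1$. Given the past, $x_t$ and $a_t$, the noise satisfies $\mathbb E e^{s\xi_t}\le e^{s^2\sigma^2/2}$ for all $s$. In every context, each suboptimal arm loses at least $\Delta$. The constants $\sigma\ge1$ and $\Delta\in(0,1]$ are known.

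*Memory.* A learner with $w$ states, or $\log_2w$ bits, carries only an element of $\{1,\dots,w\}$ between rounds. Its arm is a randomized function of $t$, $x_t$ and the state. Its next state may also depend on the arm and the reward. Computation within a round is unrestricted. Random coins are fresh in each round, so a stored seed counts as memory.

*Regret.* We write $R(T)=\mathbb E\sum_{t\le T}(\max_a x_t^\dagger\theta_a-x_t^\dagger\theta_{a_t})$.

*The Hard Pair.* Call $(1,1)/\sqrt2$ the *active* context and $(1,0)/\sqrt2$ the *idle* context. The instances $+$ and $-$ have Bernoulli rewards and parameters
$$\theta_1^+=\sqrt2\,(1/3,1/3),\qquad \theta_1^-=\sqrt2\,(1/3,0),\qquad \theta_2^\pm=\sqrt2\,(1/2,0).$$
Idle rounds look the same in both. In active rounds, arm 2 has mean $1/2$, while arm 1 has mean $2/3$ under $+$ and $1/3$ under $-$. All gaps are $1/6$. We denote the two regrets by $R^\pm(T)$.

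## 4 Main Results

**Theorem 1.** *For every $w$ and $\alpha\in(0,1)$ there is a $T_0$ such that the following holds. For every $T\ge T_0$ and every learner with $w$ states, some sequence of $T$ active and idle contexts gives*
$$R^+(T)+R^-(T)\ge T^{\alpha}.$$

The next bound is weaker for fixed $w$, but it allows $w$ to grow.

**Theorem 2.** *There is a universal constant $C$ such that, for every $T\ge2$ and every learner with $w$ states, some sequence gives*
$$R^+(T)+R^-(T)\ge T^{1/(3w)}(C\ln T)^{-w^2}-1.$$
*Hence polylogarithmic regret requires $(1/3-o(1))\log_2\ln T$ bits.*

In both theorems the learner may know $T$ and the pair of instances. For the upper bounds, define
$$p(\delta)=\frac{Kd\sigma^2\ln(2/\Delta)}{\Delta^2}\Big(d\ln\frac2\Delta+\ln\frac K\delta\Big).$$

**Theorem 3.** *Let $T\ge4$.*

*(a) On the hard pair, a four-state learner that knows $T$ has regret $O(T/\log T)$ for every sequence.*

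*(b) In the general model with adversarial contexts, a learner that knows $T$ has regret $O(p(1/T))$ using $O(Kd^2\log p(1/T))$ bits.*

*(c) With i.i.d. contexts from any distribution, one learner has regret $O(p(1/32)\log^4T)$ for all $T$, using $O(Kd^2\log p(1/32))$ bits.*

For fixed $K,d,\sigma,\Delta$, part (b) gives $O(\log T)$ regret with $O(\log\log T)$ bits, matching Theorem 2. The memory in part (c) does not depend on $T$.

The idea of the lower bounds is as follows. In idle rounds the learner runs a Markov chain that the adversary knows. Wherever this chain preserves a fixed number of classes of states, we can place active rounds so that the learner behaves almost as if it had no clock. Wherever it does not, classes merge, and we pass to a longer time scale with fewer classes. The second case can occur fewer than $w$ times.

## 5 The Structure of Idle Rounds

Fix a learner. Let $P_t$ be its transition matrix if round $t$ is idle, and $A_t^\pm$ its transition matrices if the round is active. Matrix comparisons are entrywise, and $\|\cdot\|$ is the largest $\ell_1$ norm of a row. Reward probabilities in the two instances are within a factor 2, so $A_t^+$ and $A_t^-$ are within a factor 2. For an interval $I$, let $P_I=\prod_{t\in I}P_t$.

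For a stochastic matrix $M$, define
$$\Phi_r(M)=\max_{|U|=r}\ \sum_{|V|=r}|\det M_{U,V}|,\qquad \Phi_{w+1}=0.$$
The inner sum is at most the probability that independent draws from the rows in $U$ are all distinct. Thus $\Phi_r\le1$. Also $\Phi_1=1$, and $\Phi_r(MM')\le\Phi_r(M)\Phi_r(M')$ by Cauchy–Binet.

Fix $n\ge2$ and $0<\varepsilon\le1/(4w^2)$, and put $m=\lceil\varepsilon^{-2}\ln(1/\varepsilon)\rceil$. A list of disjoint intervals $I_1<I_2<\cdots$ has *level* $r$ if $\Phi_{r+1}(P_I)\le\varepsilon$ whenever $I$ is the possibly empty interval between two consecutive members. Every list has level $w$.

A *group* consists of $n$ consecutive members. Its *span* $J$ is the smallest interval containing them. At level $r$, the group is *stable* if $\Phi_r(P_J)\ge1-\varepsilon^2$. At level 1 every group is stable.

**Lemma 1.** *If a list at level $r$ has $g$ disjoint unstable groups, then it has a sublist of level $r-1$ with at least $g/(m+1)$ members.*

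*Proof.* Keep one member from every $(m+1)$-th unstable group, starting with the first. Between two kept members, $\Phi_r\le(1-\varepsilon^2)^m\le\varepsilon$. $\square$

**Lemma 2.** *Let $I_1<\dots<I_n$ be a stable group at level $r$. For $i<k$, let $B_{ik}$ be the idle product over the rounds strictly between $I_i$ and $I_k$. There are stochastic matrices $F_i\in\mathbb R^{r\times w}$ and $H_i\in\mathbb R^{w\times r}$ with*
$$\|F_iP_{I_i}H_i-\mathrm{Id}\|\le2w\varepsilon,\qquad \|B_{ik}-H_iF_k\|\le6w\varepsilon.$$

*Proof.* Let the row set $U$ attain $\Phi_r(P_J)$. Independent draws from two of these rows coincide with probability at most $\varepsilon^2$. So in each column, at most one of the $r$ entries exceeds $\varepsilon$. Assign each column to the row holding its largest entry, and let $\Lambda\in\{0,1\}^{w\times r}$ encode the assignment.

The stochastic matrix $G=(P_J)_{U,\cdot}\Lambda$ has diagonal at least $1-w\varepsilon$. Therefore
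$$\|G-\mathrm{Id}\|\le2w\varepsilon,\qquad \|G^{-1}-\mathrm{Id}\|\le4w\varepsilon,\qquad |\det G|\ge(1-2w\varepsilon)^r\ge\tfrac12.$$
Let $F_i$ consist of the rows $U$ of the idle product over the part of $J$ before $I_i$. Let $H_i$ be the idle product over the part of $J$ after $I_i$, times $\Lambda$. Then $F_iP_{I_i}H_i=G$, which gives the first claim.

Put $B=B_{ik}$, $X=F_iP_{I_i}$ and $Y=P_{I_k}H_k$. Then $XB=F_k$, $BY=H_i$ and $XBY=G$. For states $y,z$, the Schur complement formula gives
$$\det\left(\begin{bmatrix}X\\ e_y^\dagger\end{bmatrix}B\,\begin{bmatrix}Y&e_z\end{bmatrix}\right)=\det G\cdot(B-H_iG^{-1}F_k)(y,z).$$
The $(r+1)$-minors of the left factor have absolute values summing to at most 1. Each such minor of the right factor has absolute value at most 1, by expansion along the last column. By Cauchy–Binet, the determinant is at most $\Phi_{r+1}(B)\le\varepsilon$ in absolute value.

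Hence $\|B-H_iG^{-1}F_k\|\le2w\varepsilon$. Removing $G^{-1}$ costs at most $4w\varepsilon$. $\square$

## 6 Proof of Theorem 1

The errors in Lemma 2 are small within one group, but they accumulate over the horizon. We will treat them as rare events that cut a group into pieces at arbitrary times. This requires a comparison between the two instances that holds on pieces of every length.

### 6.1 A Slower Chain Dominates a Faster One

**Lemma 3.** *For every $r$ there is a $c_r\ge1$ with the following property. Let $\Gamma\ge2$, and let $Q(y,z)\ge0$ be given for distinct $y,z$ among $r$ states. For $h>0$, call a stochastic matrix an $h$-step if its diagonal is at least $1/\Gamma$ and its other entries are within a factor $\Gamma$ of $hQ$.*

*Let $M$ be a product of $\ell$ $h$-steps, and $M'$ a product of $\ell'\ge r$ $h'$-steps. The steps may all differ. If $D=h\ell/(h'\ell')\ge\Gamma^{c_r}$, then*
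$$M\le D^{c_r}M'+e^{-\Gamma}.$$

*Proof.* We use induction on $r$. The cases $r=1$ and $Q=0$ are trivial. Otherwise rescale $Q,h,h'$ so that $\max Q=1$, which forces $h,h'\le\Gamma$. The symbols $\lesssim$ and $\asymp$ hide factors $\Gamma^{O(1)}$, with exponents that depend only on $r$. We choose $c_r$ last.

*Short products.* Let $\Psi_s(y,z)$ be the maximum of $\prod_e sQ(e)$ over simple paths from $y$ to $z$, with $\Psi_s(y,y)=1$. Put $k_h=\max\{r,\lceil1/(2\Gamma h)\rceil\}$. A product $W$ of $k$ $h$-steps satisfies
$$W\lesssim\Psi_{hk}\ \text{ always},\qquad W\gtrsim\Psi_{hk}\ \text{ if } r\le k\le2rk_h.\tag{1}$$

For the upper bound, erase loops. Every trajectory from $y$ to $z$ traverses the edges of a simple path in order, and we take a union bound over the path and the traversal times.

For the lower bound, follow a simple path with $j$ edges at any of $\binom kj\ge(k/r)^j$ choices of times, and stay put otherwise. If $k_h=r$, the staying probabilities multiply to at least $\Gamma^{-2r^2}$. Otherwise $r\Gamma h<1/2$ and $k_h\le1/(\Gamma h)$, so they multiply to at least $(1-r\Gamma h)^k\ge e^{-4r^2}$.

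If $\ell'\le2rk_{h'}$, then (1) gives $M\lesssim\Psi_{h\ell}\le D^r\Psi_{h'\ell'}\lesssim D^rM'$, and we are done.

*Windows.* Otherwise, cut $M$ into $b=\lfloor\ell/k_h\rfloor$ windows $W_1,\dots,W_b$, each of $k_h$ to $2k_h$ steps. Cut $M'$ in the same way into $b'\ge2r$ windows. Since $hk_h\asymp h'k_{h'}\asymp1$, we have $b/b'\asymp D$ once $c_r$ is large. By (1), every window is $\asymp\Psi:=\Psi_1$. Because $Q\le1$,
$$\Psi(y,y')\,\Psi(y',z)\le\Psi(y,z).\tag{2}$$
Choose a state $o$ with $Q(o,z)=1$ for some $z$. Every window leaves $o$ with probability $\gtrsim1$.

*Eliminating $o$.* Fix a starting state, and let $\mu_i$ be the law after $i$ windows. Extend the sequence of windows by repeating the last one. Let $g_i$ be the law of the first state other than $o$ visited by a chain that is at $o$ after window $i$. Then $g_i(z)\asymp\Psi(o,z)$, and
$$g_i(z)=W_{i+1}(o,z)+W_{i+1}(o,o)\,g_{i+1}(z)\qquad(z\ne o).$$
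For $z\ne o$, put $\tilde\mu_i(z)=\mu_i(z)+\mu_i(o)g_i(z)$. When $i\ge1$ we have $\mu_i\asymp\mu_{i-1}\Psi$, so (2) gives $\mu_i(o)\Psi(o,z)\lesssim\mu_i(z)$. Hence $\varphi_i(z):=\mu_i(z)/\tilde\mu_i(z)\asymp1$, where $0/0=1$.

The recursion for $g_i$ gives $\tilde\mu_{i+1}=\tilde\mu_i\tilde W_i$, where
$$\tilde W_i(y,z)=\varphi_i(y)\big[W_{i+1}(y,z)+W_{i+1}(y,o)g_{i+1}(z)\big]+(1-\varphi_i(y))\mathbf 1\{y=z\}.$$
This is a stochastic matrix on $r-1$ states, and $\tilde W_i\asymp\Psi$ there by (2). Apply the same construction to $M'$, from the same starting state. Then $\tilde\mu_1\asymp\tilde\mu_1'$.

All reduced matrices are 1-steps for $\Psi$, with $\Gamma_1=\Gamma^c$ in place of $\Gamma$, for any large enough constant $c$. Let $b/2\le i\le b$ and $i'\in\{b'-1,b'\}$. The ratio $(i-1)/(i'-1)$ is $\asymp D$, so it exceeds $\Gamma_1^{c_{r-1}}$ when $c_r$ is large. The induction hypothesis yields
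$$\mu_i(y)\le D^{O(1)}\mu'_{i'}(y)+e^{-\Gamma_1}\qquad(y\ne o).\tag{3}$$

*Restoring $o$.* The chain stays at $o$ through the last $\lfloor b/2\rfloor$ windows with probability at most $e^{-\Gamma}/2$, when $c_r$ is large. Splitting the other trajectories by their last visit outside $o$, and summing a geometric series, gives
$$\mu_b(o)\le\tfrac12e^{-\Gamma}+\Gamma^{O(1)}\max_{b/2\le i<b}\ \sum_{y\ne o}\mu_i(y)\Psi(y,o).$$
Also $\mu'_{b'}(o)\gtrsim\sum_{y\ne o}\mu'_{b'-1}(y)\Psi(y,o)$. Substituting (3) and taking $c$ large gives $\mu_b(o)\le D^{O(1)}\mu'_{b'}(o)+e^{-\Gamma}$. Together with (3) for $i=b$ and $i'=b'$, this proves the lemma. $\square$

### 6.2 Merging a Stable Group

We first record the learner's plays in its final state. Add two absorbing states, one for each arm. In every active round, with probability $1/(2T)$, send the chain to the absorbing state of the arm just played.

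Let $Z_a$ count the active rounds in which the original learner plays $a$. Since $(1-1/(2T))^T\ge1/2$,
$$\frac{\mathbb EZ_a}{4T}\le\mathbb P(\text{absorbed at }a)\le\frac{\mathbb EZ_a}{2T}.\tag{4}$$
The new matrices $A_t^\pm$ are still within a factor 2, so Section 5 applies. In the rest of Section 6, $w$ includes the two new states. Set
$$\eta=\frac{1-\alpha}{40w},\qquad n=\lceil T^\eta\rceil,\qquad \varepsilon=n^{-9},\qquad \delta=T^{-3}.$$
Constants may now depend on $w$ and $\eta$, and $T$ is large.

A *block* is an interval $I$ together with a random set of active rounds in $I$. Its *weight* is the expected size of this set. Its two transfer matrices, one per instance, are the transition matrices across $I$ averaged over the set.

The block has *ratio* $\Gamma$ if its transfer matrices are within distance $2w\delta(2|I|-1)$ of stochastic *proxies* $M^+,M^-$ that have all entries at least $\delta$ and are within a factor $\Gamma$ of each other.

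To *smooth* a $w\times w$ stochastic matrix, multiply it by $1-w\delta$ and add $\delta$ to every entry. This moves it by at most $2w\delta$. Smoothing $A_t^\pm$ shows that a single active round is a block of weight 1 and ratio 2.

**Lemma 4.** *Suppose a stable group consists of blocks of weight at least $\omega$ and ratio $\Gamma\ge\ln^2T$. Then its span carries a block of weight at least $n\omega/(\ln T)^{O(1)}$ and ratio $\Gamma^{O(1)}$.*

*Proof.* Let $r$ be the level, and put $\tau=n^{-3}$ and $q=8w\tau$.

*Turning errors into rare events.* Take $F_i,H_i$ from Lemma 2, delete their entries below $\tau$, and renormalize the rows. Each matrix moves by at most $2w\tau$. Wherever the new $H_iF_k$ is positive, the old one was at least $\tau^2$. Since $\varepsilon=\tau^3$, the new matrices satisfy
$$B_{ik}\ge(1-6w\tau)(1-w\tau)^2H_iF_k\ge(1-q)H_iF_k.$$
Therefore
$$B_{ik}=(1-q)H_iF_k+qE_{ik}\tag{5}$$
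for a stochastic matrix $E_{ik}$. Moreover, $G_i=F_iP_{I_i}H_i$ is within $6w\tau$ of the identity, so its off-diagonal row sums are at most $q/2$.

*Selecting blocks.* Put $Q_i^\pm=F_iM_i^\pm H_i$. Each column of $H_i$ has an entry at least $1/2$, because $G_i$ has diagonal at least $1/2$. So the entries of $Q_i^\pm$ lie in $[\delta/2,1]$.

Color block $i$ by the dyadic ranges of the entries of $Q_i^+$. There are $(\ln T)^{O(1)}$ colors. Select the blocks of the most frequent color, and let $Q$ be one of their matrices $Q_i^+$.

For $0<\lambda\le1/4$, switch each selected block on independently with probability $\lambda$, and leave all other rounds idle. Using the proxies, the transfer matrix $\Pi^\pm(\lambda)$ of the span alternates idle products with the factors
$$C_i^\pm(\lambda)=\lambda M_i^\pm+(1-\lambda)P_{I_i}.$$
We can write
$$F_iC_i^\pm(\lambda)H_i=(1-q)S_i^\pm(\lambda)+qE_i'(\lambda).\tag{6}$$
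Here $S_i^\pm(\lambda)$ and $E_i'(\lambda)$ are the stochastic matrices whose off-diagonal parts are those of $\lambda Q_i^\pm/(1-q)$ and $(1-\lambda)G_i/q$, respectively. Both have diagonal at least $1/2$. Each $S_i^\pm(\lambda)$ is a $\lambda$-step for $Q$, with parameter $4\Gamma$.

*Comparing two densities.* Let $D=(4\Gamma)^{c_r}$. We claim that
$$\Pi^+(\lambda)\le\Gamma^{O(1)}\,\Pi^-(\lambda/D)+\delta,\tag{7}$$
and that the same holds with the signs exchanged.

Expand each idle product between consecutive selected blocks by (5). Wherever $C_i^\pm(\lambda)$ then stands between $F_i$ and $H_i$, expand by (6). This writes $\Pi^\pm(\lambda)$ as an average over at most $2n$ independent coins, each choosing the second term with probability $q$. The law of the coins depends on neither the sign nor $\lambda$.

With $j=\lceil4/\eta\rceil$, more than $j$ coins choose the second term with probability at most $(2nq)^j\le T^{-4}$. For any other outcome, the product has factors of four kinds.

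- Some matrices depend on neither the sign nor $\lambda$.
- At most $2j+2$ factors are of the form $C_i$, and $C_i^+(\lambda)\le\Gamma D\,C_i^-(\lambda/D)$.
- At most $j$ factors are of the form $E_i'$, and $E_i'(\lambda)\le2E_i'(\lambda/D)$.
- There are at most $j+1$ runs of matrices $S_i$. For a run shorter than $r$, use $S_i^+(\lambda)\le\Gamma D\,S_i^-(\lambda/D)$. For any other run, use Lemma 3.

For each run handled by Lemma 3, subtract from the $+$ matrix its excess over $D^{c_r}$ times the $-$ matrix. All factors are stochastic, so this removes total mass at most $(j+1)we^{-4\Gamma}$ from each row of the product. The remaining inequalities multiply. This proves (7), and the argument is symmetric in the signs.

*Randomizing the density.* Choose $\lambda$ uniformly from
$$\{D^{-k}/4:\ 0\le k\le\lceil4\log_2T\rceil\},$$
and let $\bar\Pi^\pm$ be the averaged matrices. Apply (7) at every density except the smallest. At the smallest, some block is on with probability at most $n\lambda\le\delta$, so $\Pi^\pm(\lambda)\le\Pi^\mp(\lambda)+\delta$. Hence $\bar\Pi^\pm\le\Gamma^{O(1)}\bar\Pi^\mp+\delta$.

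Smoothing $\bar\Pi^\pm$ gives proxies within a factor $\Gamma^{O(1)}$ of each other. Their distance from the true transfer matrices is at most
$$2w\delta\Big(1+\sum_{i=1}^n(2|I_i|-1)\Big)\le2w\delta(2|J|-1).$$
The density $\lambda=1/4$ alone contributes the claimed weight. $\square$

### 6.3 Completing the Proof

Start with the list of $T$ single active rounds, at level $w$, with $\Gamma=\ln^2T$. Let $N$ be the current number of blocks and $\omega$ the current lower bound on their weights. While $N\ge n^{20}$, form at least $N/(2n)$ disjoint groups and do one of the following.

- If at least half are stable, merge each stable group by Lemma 4 and discard the other blocks. The level is preserved, and $N\omega$ falls by a factor at most $(\ln T)^{O(1)}$.
- Otherwise apply Lemma 1. The level drops by one, and $N$ falls by a factor at most $4n(m+1)\le n^{20}$.

The first step divides $N$ by at least $n$, so it occurs at most $1/\eta$ times. The second occurs at most $w-1$ times. We end with a block whose weight and ratio satisfy
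$$\omega\ge\frac{T}{n^{20w}(\ln T)^{O(1)}},\qquad \Gamma=(\ln T)^{O(1)}.$$

Use this block and leave all other rounds idle. Its proxies have error at most $4w/T^2$, so (4) gives $\mathbb E^+Z_1\le2\Gamma\,\mathbb E^-Z_1+1$. In active rounds, arm 2 loses $1/6$ under $+$ and arm 1 loses $1/6$ under $-$. Therefore
$$\omega\le\mathbb E^+Z_1+\mathbb E^+Z_2\le12\,\Gamma\,\mathbb E\big[R^+(T)+R^-(T)\big]+1,$$
where the last expectation is over the context sequence. Since $n^{20w}=O(T^{(1-\alpha)/2})$, some sequence has $R^+(T)+R^-(T)\ge T^\alpha$. $\square$

## 7 Proof of Theorem 2

We now use a single stable group and the original $w$ states. Let $N=\lfloor T^{1/(3w)}(C_0\ln T)^{-w^2}\rfloor$, for a large universal constant $C_0$. We may assume $N>4w$ and $w\le\ln T$, since otherwise the claimed bound is nonpositive for large $C$. Set
$$\varepsilon=\frac1{32w^216^wN},\qquad \chi=\lceil1+\log_2(1/\varepsilon)\rceil^{w^2},\qquad n=N\chi+1.$$
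Then $2n(m+1)\le N^3(C_0\ln T)^{2w^2}\le T^{1/w}$.

Start with the list of single rounds, and apply Lemma 1 as long as no group is stable. Each application shrinks the list by a factor at most $2n(m+1)$. So we reach a stable group at some level $r\ge1$. Take its matrices $F_i,H_i$ from Lemma 2.

If member $i$ is round $t$, let $Q_i^\pm$ be $(1-r\varepsilon)F_iA_t^\pm H_i$ with $\varepsilon$ added to every entry. Let $U_i$ be the set of rows of $F_i$ under which the learner plays arm 1 with probability at least $1/2$ when round $t$ is active.

Color $i$ by $U_i$ and by the dyadic ranges of the off-diagonal entries of $Q_i^+$. There are at most $\chi$ colors. Excluding the first member, choose $N$ members of one color and make exactly these rounds active. Renumber them $1,\dots,N$, and write $U$ for their common set.

Let $\pi_1$ be the state law after the excluded member, multiplied by that member's matrix $H$. It is the same in both instances. Put $\pi_1^\pm=\pi_1$ and $\pi_{i+1}^\pm=\pi_i^\pm Q_i^\pm$. By Lemma 2 and induction, the state law before active round $i$ is within $8w\varepsilon i$ of $\pi_i^\pm F_i$ in $\ell_1$.

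Extend the reduced chains by repeating $Q_N^\pm$, and put
$$\gamma=4w/N,\qquad \nu^\pm=\gamma\sum_{i\ge1}(1-\gamma)^{i-1}\pi_i^\pm.$$
These are positive probability vectors. They satisfy $\nu^\pm=\gamma\pi_1+(1-\gamma)\nu^\pm\bar Q^\pm$, where each row of $\bar Q^\pm$ is an average of the corresponding rows of the $Q_i^\pm$. By the coloring, $\bar Q^+$ and $\bar Q^-$ are within a factor 4 off the diagonal. For each set $V$ and either sign,
$$\gamma\nu(V)+(1-\gamma)\sum_{y\in V,\,z\notin V}\nu(y)\bar Q(y,z)=\gamma\pi_1(V)+(1-\gamma)\sum_{y\notin V,\,z\in V}\nu(y)\bar Q(y,z).$$

Suppose $\nu^+/\nu^-$ were at least $a>4$ on a nonempty set $V$ and less than $a/16$ elsewhere. Passing from $-$ to $+$ would multiply the left side by at least $a/4$ and the right side by less than $a/4$, which is impossible. The smallest ratio is at most 1, so sorting the ratios gives $\nu^+\le16^{w-1}\nu^-$.

Consequently $\nu^+(U^c)+\nu^-(U)\ge16^{1-w}$. The terms with $i>N$ contribute at most $2e^{-4w}\le16^{-w}$ to this sum. The expected numbers of mistakes in the two instances therefore add up to at least
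$$\frac12\sum_{i\le N}\big(\pi_i^+(U^c)+\pi_i^-(U)\big)-16w\varepsilon N^2\ \ge\ \frac{15N}{8w16^w}-\frac{N}{2w16^w}\ \ge\ \frac N{w16^w}.$$
Each mistake costs $1/6$, which proves the bound. Polylogarithmic regret then forces $w^3=\Omega(\ln T/\ln\ln T)$. $\square$

## 8 Proof of Theorem 3

### 8.1 Four States

The learner stores a belief in $\{+,-\}$ and a flag. Time is cut into windows of $k=\lfloor\frac12\log_2T\rfloor$ rounds, and the flag is raised at the start of each window. In idle rounds the learner plays arm 2 and keeps a raised flag with probability $1/2$.

In an active round with the flag raised, it plays arm 1. It keeps the flag if the reward is more likely under the opposite belief, and otherwise keeps it with probability $1/4$. With the flag down, it follows its belief. If the flag survives the window, the belief is reversed.

Under a correct belief, the flag survives each round with probability $1/2$, whatever the context. Under a wrong belief, it survives a window containing $z$ active rounds with probability $2^{-k}(3/2)^z\ge2^{-k}z$.

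Wrong beliefs are reversed at most once more often than correct ones, hence at most $1+2^{-k}T/k$ times in expectation. So complete windows with a wrong belief contain at most $2^k+T/k$ active rounds in expectation. A window with a correct belief has at most two expected mistakes. The total is $O(2^k+T/k+k)$, which proves (a). $\square$

### 8.2 Adversarial Contexts

Fix $\delta\in(0,1/2)$ and put
$$\zeta=\frac\Delta7,\quad A=\frac{32}{\zeta^2},\quad L=\ln(1+A^2),\quad \beta=\Big\lceil\sigma\sqrt{dL+2\ln(2K/\delta)}\Big\rceil,\quad \bar n=A\beta^2dL.$$
Round contexts toward zero on a grid of mesh $h=\zeta/(12\sqrt{d\bar n})$, writing $\tilde x$ for the result. Clip rewards at $\pm(1+\sigma\sqrt{2\ln(4K\bar n/\delta)})$ and round them to the same grid, writing $\tilde r$.

For each arm, store $V_a=\beta^2\mathrm{Id}+\sum\tilde x\tilde x^\dagger$ and $b_a=\sum\tilde r\tilde x$, summed over its requested pulls. Put $\hat\theta_a=V_a^{-1}b_a$. On context $x$, *request* a pull of the first arm with $\|\tilde x\|_{V_a^{-1}}>\zeta/(4\beta)$, if there is one.

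After $n$ requests of arm $a$, with $y=n/(\beta^2d)$,
$$\Big(1+\frac{\zeta^2}{16\beta^2}\Big)^n\le\frac{\det V_a}{\beta^{2d}}\le(1+y)^d.$$
Thus $y\le A\ln(1+y)\le A\sqrt y$, so $y\le A^2$ and $n\le\bar n$. There are $O(p(\delta))$ requests in all, and the stored numbers occupy $O(Kd^2\log p(\delta))$ bits.

The self-normalized bound [1, Theorem 1] says that for each arm, with probability at least $1-\delta/(2K)$, at all times
$$\Big\|\sum\xi\,\tilde x\Big\|^2_{V_a^{-1}}\le\sigma^2\Big(\ln\frac{\det V_a}{\beta^{2d}}+2\ln\frac{2K}\delta\Big).$$
The right side is at most $\beta^2$. With probability at least $1-\delta/2$, no requested reward is clipped.

On these events, noise and regularization each contribute at most $\beta$ to $\|\hat\theta_a-\theta_a\|_{V_a}$. Rounding contributes at most $2h\sqrt{d\bar n}\le\beta$. In particular, $\|\hat\theta_a-\theta_a\|_2\le3$. So with probability at least $1-\delta$, at all times, every $x$ that would trigger no request satisfies
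$$\max_a|x^\dagger(\hat\theta_a-\theta_a)|\le\tfrac34\zeta+3h\sqrt d\le\zeta.\tag{8}$$
The greedy arm is optimal for such $x$. Playing greedily whenever no pull is requested, with $\delta=1/T$, proves (b). $\square$

### 8.3 Stochastic Contexts

A *draw* runs the preceding procedure from scratch for $\ell$ rounds, with $\delta=1/32$, and returns its table $c=(\hat\theta_a)_a$. Let $p_0=O(p(1/32))$ bound its number of requests, and put $\kappa=32p_0/\ell$.

Call a table *good* if $\max_a|x^\dagger(c_a-\theta_a)|$ exceeds $\zeta$ with probability at most $\kappa$ over $x$. Call it *bad* if this maximum exceeds $3\zeta$ with probability more than $200\kappa$.

The set of contexts that trigger a request only shrinks, so its final mass has mean at most $p_0/\ell$. By Markov's inequality and (8), a draw is good with probability at least $15/16$.

Assume $\kappa\le1/64$. To *check* $c$, draw a new table $c'$ and watch $\lfloor1/(32\kappa)\rfloor\le\ell$ further contexts. The check passes if the two tables' predictions never differ by more than $2\zeta$. A good table fails with probability at most $1/16+1/16$. A bad table passes with probability at most $1/16+e^{-199/64}\le1/8$.

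Given $k$, let $i$ be the least positive integer with $(7/4)^i\ge\ln(4k)$. A *stage* consists of $2^i$ runs of $i$ checks, and passes if all checks in some run pass. A bad table passes a stage with probability at most $4^{-i}$. A good table fails it with probability at most $\exp(-(7/4)^i)\le1/(4k)$.

Accept a table if it passes $k$ stages. Draw and test $k$ tables in turn, keeping the first one accepted. The probability of keeping a bad table or none is at most $k4^{-k}+2^{-k}\le2^{1-k}$.

This procedure has a fixed schedule of $O(k^3)$ draws and checks. The clock gives the position in the schedule, so the procedure stores only three tables and $O(1)$ flags. Run it in the epoch $[2^k,2^{k+1})$, with $\ell$ of order $2^k/k^3$. In the next epoch, play greedily from the kept table whenever no pull is requested, or arbitrarily if none was kept.

Since $3\zeta<\Delta/2$, that epoch has regret $O(p_0k^3+2^k\kappa+1)=O(p_0k^3)$. If an epoch is too short to give $\kappa\le1/64$, then $2^k=O(p_0k^3)$ and the same bound is trivial. Summing over $k\le\log_2T$ proves (c). $\square$

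## 9 Conclusions

With i.i.d. contexts, a clock can replace every counter that would otherwise grow with the horizon. With adversarial contexts, it improves on linear regret by at most a factor $T^{o(1)}$. The forgetting seen in [3] can therefore be cured only by letting the memory grow, and the growth required is $\Theta(\log\log T)$ bits.

Two questions remain open. We do not know whether Theorem 1 can be sharpened to $T/(\log T)^{c(w)}$. Also, some models give the learner a free read-only random seed [12]. Our lower bounds apply to each value of the seed, so they hold when the adversary knows it. They do not cover a free seed that is kept secret.
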